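# A SHORT PROOF OF THE FINITE AGGREGATION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The finite aggregation principle of Wang, Yin, Li and Tang states that, when the predictor density is positive exactly on an open set, the central subspace is spanned by finitely many local central subspaces. We derive it from one elementary lemma about pairs of points, without differentiating anything. Provided the central subspaces involved exist, the proof also allows the neighborhoods to be drawn from any prescribed open cover, if either the support is convex, or the structural dimension is less than the number of predictors and unions of two balls have central subspaces. We also revisit the two bias bounds that accompany the principle. Under their smoothness assumptions, the first holds with an added condition on the shape of the neighborhood, and the second holds with a quadratic rather than a cubic rate. Examples show that neither holds without amendment.

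*Key words and phrases:* Central subspace, conditional independence, local dimension reduction, sliced inverse regression.

## 1. Introduction

Let $Y$ be a real response and $\mathbf X$ a continuous predictor in $\mathbb R^p$. Sufficient dimension reduction (Li (1991); Cook (1998)) looks for a subspace $\mathcal S$ such that $Y$ is independent of $\mathbf X$ given the orthogonal projection $\mathbf P_{\mathcal S}\mathbf X$. We call such a subspace *sufficient*. When one sufficient subspace lies inside all the others, it is the *central subspace* $\mathcal S_{Y|\mathbf X}$, and we write $d$ for its dimension.

Wang et al. (2020) proposed estimating $\mathcal S_{Y|\mathbf X}$ by restricting $\mathbf X$ to neighborhoods and combining the resulting local central subspaces. Their method rests on their Theorem 1, the *finite aggregation principle*: if the support of $\mathbf X$ is open, then the local central subspaces of finitely many open subsets span $\mathcal S_{Y|\mathbf X}$. Read literally, this is satisfied by a single open set, the support itself. Its statistical content is that the sets can be small, and a useful proof should deliver this as well.

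The established link between local and global structure is the gradient. Xia et al. (2002) recovered directions from gradients of the regression function. Zhu and Zeng (2006) and Xia (2007) characterized the central subspace through gradients of the conditional density. Wang et al. (2020, Section 3) invoke this characterization, and it yields the principle wherever it is valid, because localization does not change the conditional density. Their own proof is in an online supplement that we have not been able to consult, so we compare our argument with this gradient derivation. That derivation needs a differentiable conditional density, and it leaves the passage from local to global inside the cited characterization. This passage can fail on a general open support (Example 1).

In this note we give a self-contained proof that replaces gradients by an equivalence relation. Two points are equivalent if they give the same conditional distribution of $Y$. A subspace is then sufficient on an open set exactly when any two points of the set with the same projection are equivalent. Aggregation follows by linear algebra and transitivity.

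The ingredients have precedents. Describing a subspace through differences of points with similar responses is the idea behind contour regression (Li, Zha and Chiaromonte (2005)). Portier and Delyon (2011, Lemma 2.1) used convolution to turn almost-everywhere identities into pointwise ones in studying existence of the central subspace; theirs is the closest argument we know to our Lemma 1. Peters (2014) propagated equality of continuous conditional densities along chains of balls. Yin and Li (2011) used finite dimensionality to extract a finite spanning family from an ensemble of subspaces.

Section 2 states the lemma and the principle. Section 3, which is independent of it, treats the bias bounds in Theorems 2 and 3 of Wang et al. (2020). Section 4 contains a short discussion, and the Appendix contains the proofs.

## 2. Finite Aggregation from Pairs of Points

Suppose $\mathbf X$ has a density $f_{\mathbf X}$ whose support $\Omega_{\mathbf X}=\{f_{\mathbf X}>0\}$ is open. All open sets below are nonempty. For an open $G\subseteq\Omega_{\mathbf X}$, let $(\mathbf X_G,Y_G)$ have the distribution of $(\mathbf X,Y)$ given $\mathbf X\in G$. We say that $\mathcal S$ is *sufficient on* $G$ if it is sufficient for this pair. The central subspace of the pair, when it exists, is the local central subspace $\mathcal S_G=\mathcal S_{Y_G|\mathbf X_G}$.

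Let $F_y(\mathbf x)\in[0,1]$ be a Borel version of $P(Y\le y|\mathbf X=\mathbf x)$, set to zero outside $\Omega_{\mathbf X}$. Conditioning on $\mathbf X\in G$ does not change the distribution of the response given the predictor, so $P(Y_G\le y|\mathbf X_G)=F_y(\mathbf X_G)$. Also, $\mathbf X_G$ has a positive density on $G$. By the definition of conditional independence, $\mathcal S$ is therefore sufficient on $G$ if and only if, for each $y$, some Borel function $\psi_y$ satisfies

$$F_y(\mathbf x)=\psi_y(\mathbf P_{\mathcal S}\mathbf x)\quad\text{for Lebesgue-almost every }\mathbf x\in G.\tag{2.1}$$

We remove the exceptional sets by a standard choice of version. With $\mathbf U$ uniform on the unit ball, let

$$F_y^*(\mathbf x)=\limsup_{n\to\infty}E\,F_y(\mathbf x+\mathbf U/n).$$

This is a Borel function. Lebesgue's differentiation theorem says that the averages of a locally integrable function over shrinking balls centered at $\mathbf x$ converge to its value at $\mathbf x$, for almost every $\mathbf x$ (Evans and Gariepy (1992, Section 1.7)). Hence $F_y^*=F_y$ almost everywhere. For $\mathbf x,\mathbf x'\in\Omega_{\mathbf X}$, write

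$$\mathbf x\sim\mathbf x'\quad\text{if}\quad F_y^*(\mathbf x)=F_y^*(\mathbf x')\ \text{ for all }y.$$

This equivalence relation depends on neither $G$ nor $\mathcal S$.

**Lemma 1.** *A subspace $\mathcal S$ is sufficient on an open set $G\subseteq\Omega_{\mathbf X}$ if and only if $\mathbf x\sim\mathbf x'$ for all $\mathbf x,\mathbf x'\in G$ with $\mathbf x-\mathbf x'\perp\mathcal S$.*

The lemma is the only tool needed for the main result.

**Theorem 1.** *Suppose $\Omega_{\mathbf X}$ is open and $\mathcal S_{Y|\mathbf X}$ exists. Let $\mathcal G$ be a cover of $\Omega_{\mathbf X}$ by open subsets that have local central subspaces. Assume any one of the following:*

*(a) every two points of $\Omega_{\mathbf X}$ lie in a common member of $\mathcal G$;*

*(b) $\Omega_{\mathbf X}$ is convex;*

*(c) $d<p$, and every union of two open balls in $\Omega_{\mathbf X}$ has a local central subspace.*

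*Then there are $G_1,\dots,G_m\in\mathcal G$, with $m\le\max(d,1)$, such that*

$$\mathcal S_{Y|\mathbf X}=\operatorname{span}\{\mathcal S_{G_i}:i=1,\dots,m\}.$$

Lemma 1 and Theorem 1 are proved in the Appendix.

Case (a) contains Theorem 1 of Wang et al. (2020) with no added hypothesis: let $\mathcal G$ consist of all open subsets that have a central subspace. Cases (b) and (c) give the local form that motivates the method, since the cover may be as fine as we please. In particular, those authors associate a central subspace with every open subset. Under that convention, case (c) shows that *every* open cover of *every* open support works, as soon as any reduction of dimension is possible.

For convex sets, existence is automatic (Cook (1998, Proposition 6.4)). The Appendix rederives this from Lemma 1, which gives the following statement free of existence assumptions.

**Corollary 1.** *If $\Omega_{\mathbf X}$ is open and convex, then $\mathcal S_{Y|\mathbf X}$ exists. Every cover of $\Omega_{\mathbf X}$ by open balls contained in it has a subfamily of at most $\max(d,1)$ balls whose local central subspaces span $\mathcal S_{Y|\mathbf X}$.*

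Neither requirement in (c) can be omitted.

**Example 1.** Let $X_1$ be uniform on $J=(0,1)\cup(2,3)$, and let $Y=I(X_1>2)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of the predictors.

First take $\mathbf X=X_1$. Every open subset has a central subspace, because the subspaces of $\mathbb R$ are nested. Here $d=p=1$, yet $\mathcal S_G=\{0\}$ for every interval $G\subseteq J$.

Next take $\mathbf X=(X_1,X_2)^T$, with $X_2\sim N(0,1)$ independent of $X_1$. Every line not parallel to $\mathbf e_2$ meets both strips of $J\times\mathbb R$. Lemma 1 then gives $\mathcal S_{Y|\mathbf X}=\operatorname{span}(\mathbf e_1)$, so $d<p$. Again $\mathcal S_G=\{\mathbf 0\}$ for every ball $G$ in the support.

In both cases the conditional density is smooth and has zero gradient in $\mathbf x$ throughout the support. Thus gradients need not span the central subspace on a general open support.

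## 3. Bias of the Localized Inverse Mean

In this section, following Wang et al. (2020), we assume that $(\mathbf X,Y)$ has a joint density that is positive exactly on $\Omega_{\mathbf X}\times\Omega_Y$. Write $h(y|\mathbf x)$ for the conditional density and $\dot h$ for its gradient in $\mathbf x$.

For a bounded open $G$, let $\|G\|$ be its diameter. Let $\boldsymbol\mu_G$ and $\boldsymbol\Sigma_G$ be the mean and covariance matrix of $\mathbf X_G$, and let $\lambda_G>0$ be the smallest eigenvalue of $\boldsymbol\Sigma_G$. Assume that

$$\mathbf H_G=E[\dot h(Y_G|\boldsymbol\mu_G)\dot h^T(Y_G|\boldsymbol\mu_G)]$$

is finite, and let $\mathbf Q_G$ be the projection onto $\operatorname{span}(\mathbf H_G)^\perp$. The bias of the local sliced inverse regression vector is

$$b_G(y)=\big|\mathbf Q_G\boldsymbol\Sigma_G^{-1}[E(\mathbf X_G|Y_G=y)-\boldsymbol\mu_G]\big|.$$

Theorems 2 and 3 of Wang et al. (2020) give the orders $O(\|G\|)$ for general $G$ and $O(\|G\|^3)$ for balls.

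**Theorem 2.** *Let $K\subseteq\Omega_{\mathbf X}$ be a closed ball. Suppose that, for each $y\in\Omega_Y$, $h(y|\cdot)$ is twice differentiable on $K$, with Hessian of spectral norm at most $M(y)$. Let $c(y)=\min_K h(y|\cdot)>0$.*

*(i) For each open $G\subseteq K$ and almost every $y\in\Omega_Y$,*

$$b_G(y)\le\frac{M(y)\,\|G\|^2}{2c(y)\,\lambda_G^{1/2}}.$$

*This bound is $O(\|G\|)$ if $\lambda_G/\|G\|^2$ is bounded away from zero.*

*(ii) Suppose also that, on $K$, each $h(y|\cdot)$ has bounded third derivatives and $f_{\mathbf X}$ has bounded first derivatives. Then there is a finite $C(y)$ such that, for each open ball $G\subseteq K$, $b_G(y)\le C(y)\|G\|^2$ for almost every $y\in\Omega_Y$.*

The proof, given in the Appendix, identifies the local inverse regression vector as a multiple of the least squares slope of $h(y|\mathbf X_G)$ on $\mathbf X_G$. What remains is the usual bias calculation for a local linear fit. Pautrel and Portier (2026), for example, use the same kind of lower bound on the local covariance.

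Theorem 2 claims less than the two published statements. The next example shows that they do not hold as printed.

**Example 2.** Let $\mathbf X$ be uniform on $(-1/2,1/2)^2$, and let $h(y|\mathbf x)=\{1+y\phi(\mathbf x)\}/2$ for $|y|<1$. In both cases below, $|\phi|\le 3/4$, $\boldsymbol\Sigma_G$ is diagonal by symmetry, and $\dot\phi(\boldsymbol\mu_G)=\mathbf e_1$. Hence $\mathbf Q_G=\mathbf e_2\mathbf e_2^T$, and Bayes' formula gives

$$b_G(y)=\frac{|y|}{1+yE\phi(\mathbf X_G)}\cdot\frac{|\operatorname{Cov}\{X_{G2},\phi(\mathbf X_G)\}|}{\operatorname{Var}(X_{G2})}.$$

First let $\phi=x_1+x_1^2$, and let $G$ be the open triangle with vertices $(\pm r,0)$ and $(0,r^2)$. Then $\mathbf X_G=(rV,\,r^2(1-W))^T$, where $W$ has density $2w$ on $(0,1)$ and $V$ given $W$ is uniform on $(-W,W)$. We have $EV^2=1/6$, $\operatorname{Var}(W)=1/18$ and $\operatorname{Cov}(W,V^2)=1/45$. Therefore

$$b_G(y)=\frac{2|y|}{5(1+yr^2/6)},$$

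which does not tend to zero with $r$ when $y\ne0$. Some condition on the shape of $G$ is thus needed in (i).

Next let $\phi=x_1+x_2^3$, and let $G$ be the disc of radius $r$ centered at the origin. Then $E\phi(\mathbf X_G)=0$, $EX_{G2}^2=r^2/4$ and $EX_{G2}^4=r^4/8$, so

$$b_G(y)=|y|\,\|G\|^2/8.$$

The exponent in (ii) is therefore the best possible.

## 4. Discussion

The proof of the aggregation principle uses one classical analytic fact, Lebesgue's differentiation theorem. Even that is unnecessary when each $F_y$ is continuous, since then $F_y^*=F_y$ on $\Omega_{\mathbf X}$. It uses no conditional density, no moment condition and no product structure of the joint support. Theorem 1 therefore also covers discrete responses and discontinuous regression functions.

All of our results concern the population. Theorem 1 bounds the number of neighborhoods required, but does not say how to select them from a sample.

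## Appendix: Proofs

**Proof of Lemma 1.** Write $\mathbf P=\mathbf P_{\mathcal S}$. Suppose (2.1) holds and $\mathbf x\in G$. For large $n$, the vector $\mathbf x+\mathbf U/n$ lies in $G$ and has a density, so

$$E\,F_y(\mathbf x+\mathbf U/n)=E\,\psi_y(\mathbf P\mathbf x+\mathbf P\mathbf U/n).$$

Thus, on $G$, $F_y^*(\mathbf x)$ depends only on $\mathbf P\mathbf x$. This is the stated condition.

Conversely, the condition lets us define $\psi_y$ on $\mathbf PG$ by $\psi_y(\mathbf P\mathbf x)=F_y^*(\mathbf x)$, and as zero elsewhere in $\mathcal S$. For $\mathbf x_0\in G$ and all $\mathbf t\in\mathcal S$ near $\mathbf P\mathbf x_0$, we have $\psi_y(\mathbf t)=F_y^*(\mathbf t+\mathbf x_0-\mathbf P\mathbf x_0)$. Countably many such neighborhoods cover $\mathbf PG$, so $\psi_y$ is Borel. Since $F_y^*=F_y$ almost everywhere, (2.1) follows. ∎

**Proof of Theorem 1.** By Lemma 1, $\mathcal S_{Y|\mathbf X}$ is sufficient on every open subset of $\Omega_{\mathbf X}$. It therefore contains

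$$\mathcal T=\operatorname{span}\{\mathcal S_G:G\in\mathcal G\}.$$

A basis of $\mathcal T$ can be chosen from the union of the $\mathcal S_G$, so at most $\max(d,1)$ of them span $\mathcal T$. It remains to show that $\mathcal T$ is sufficient on $\Omega_{\mathbf X}$, for then $\mathcal S_{Y|\mathbf X}\subseteq\mathcal T$.

Since $\mathcal S_G\subseteq\mathcal T$, Lemma 1 gives

$$\mathbf z\sim\mathbf z'\quad\text{whenever }\mathbf z,\mathbf z'\text{ lie in one member of }\mathcal G\text{ and }\mathbf z-\mathbf z'\perp\mathcal T.\tag{A.1}$$

Take distinct $\mathbf x,\mathbf x'\in\Omega_{\mathbf X}$ with $\mathbf x-\mathbf x'\perp\mathcal T$. By Lemma 1, we need only show that $\mathbf x\sim\mathbf x'$.

(a) This is (A.1).

(b) The segment from $\mathbf x$ to $\mathbf x'$ is a compact subset of $\Omega_{\mathbf X}$. It can therefore be cut into finitely many subsegments, each inside a member of $\mathcal G$. Apply (A.1) to the endpoints of each, and use transitivity.

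(c) Since $\mathbb R^p$ is not a union of two proper subspaces, there is a vector $\mathbf u\notin\mathcal S_{Y|\mathbf X}$ with $\mathbf u^T\mathbf x\ne\mathbf u^T\mathbf x'$. Take open balls about $\mathbf x$ and $\mathbf x'$, each inside a member of $\mathcal G$, and so small that their images under $\mathbf z\mapsto\mathbf u^T\mathbf z$ are disjoint. Let $D$ be their union.

Two points of $D$ whose difference is orthogonal to $\mathcal T+\operatorname{span}(\mathbf u)$ lie in the same ball, and so are equivalent by (A.1). Hence $\mathcal T+\operatorname{span}(\mathbf u)$ is sufficient on $D$. So is $\mathcal S_{Y|\mathbf X}$, and therefore

$$\mathcal S_D\subseteq\{\mathcal T+\operatorname{span}(\mathbf u)\}\cap\mathcal S_{Y|\mathbf X}=\mathcal T.$$

Thus $\mathbf x-\mathbf x'\perp\mathcal S_D$, and Lemma 1 applied to $D$ gives $\mathbf x\sim\mathbf x'$. ∎

**Proof of Corollary 1.** By Theorem 1(b), it is enough to show that every convex open $G\subseteq\Omega_{\mathbf X}$ has a central subspace. Let $\mathcal S_1$ and $\mathcal S_2$ be sufficient on $G$, and let $\mathbf x,\mathbf x'\in G$ satisfy $\mathbf x'-\mathbf x\perp\mathcal S_1\cap\mathcal S_2$. Write $\mathbf x'-\mathbf x=\mathbf v_1+\mathbf v_2$ with $\mathbf v_i\perp\mathcal S_i$, and put $\mathbf x_k=\mathbf x+k(\mathbf x'-\mathbf x)/n$ for $0\le k\le n$.

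The segment from $\mathbf x$ to $\mathbf x'$ is compact in $G$, so all the points $\mathbf x_k+\mathbf v_1/n$ lie in $G$ when $n$ is large. Lemma 1 gives $\mathbf x_k\sim\mathbf x_k+\mathbf v_1/n\sim\mathbf x_{k+1}$ for $k<n$. Hence $\mathbf x\sim\mathbf x'$, and $\mathcal S_1\cap\mathcal S_2$ is sufficient on $G$. A sufficient subspace of least dimension is therefore contained in every other. ∎

**Proof of Theorem 2.** Put $\mathbf Z=\mathbf X_G-\boldsymbol\mu_G$, and define

$$R=h(y|\mathbf X_G)-h(y|\boldsymbol\mu_G)-\dot h^T(y|\boldsymbol\mu_G)\mathbf Z,\qquad \mathbf a=\boldsymbol\Sigma_G^{-1}E(\mathbf ZR).$$

By Bayes' formula,

$$\boldsymbol\Sigma_G^{-1}E(\mathbf Z|Y_G=y)=\frac{\boldsymbol\Sigma_G^{-1}E\{\mathbf Z\,h(y|\mathbf X_G)\}}{E\,h(y|\mathbf X_G)}=\frac{\dot h(y|\boldsymbol\mu_G)+\mathbf a}{E\,h(y|\mathbf X_G)}.$$

Now $E|\mathbf Q_G\dot h(Y_G|\boldsymbol\mu_G)|^2=\operatorname{tr}(\mathbf Q_G\mathbf H_G)=0$, and $Y_G$ has a positive density on $\Omega_Y$. So for almost every $y\in\Omega_Y$ we have $\mathbf Q_G\dot h(y|\boldsymbol\mu_G)=\mathbf 0$, and hence

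$$b_G(y)\le|\mathbf a|/c(y).\tag{A.2}$$

(i) Since $\boldsymbol\mu_G\in K$ and $|\mathbf Z|\le\|G\|$, Taylor's theorem gives $|R|\le M(y)\|G\|^2/2$. By the Cauchy–Schwarz inequality,

$$\mathbf a^T\boldsymbol\Sigma_G\mathbf a=E(\mathbf a^T\mathbf Z\,R)\le(\mathbf a^T\boldsymbol\Sigma_G\mathbf a)^{1/2}\,M(y)\|G\|^2/2.$$

Thus $\lambda_G^{1/2}|\mathbf a|\le M(y)\|G\|^2/2$, and (A.2) gives the bound.

(ii) Let $G$ have center $\mathbf x_0$ and radius $r$. The constants below do not depend on $G$. On $K$, the density $f_{\mathbf X}$ is Lipschitz and bounded away from zero, so $\mathbf X_G$ has density $\{1+O(r)\}/\operatorname{vol}(G)$ on $G$.

Odd moments of the uniform distribution about $\mathbf x_0$ vanish. Hence $\boldsymbol\mu_G-\mathbf x_0=O(r^2)$, and the third moments of $\mathbf X_G-\mathbf x_0$ are $O(r^4)$. The third moments of $\mathbf Z$ are then $O(r^4)$ as well. Since $R$ is a quadratic form in $\mathbf Z$ with bounded coefficients, plus $O(r^3)$, we obtain $E(\mathbf ZR)=O(r^4)$.

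Finally, the density of $\mathbf X_G$ is at least $\kappa/\operatorname{vol}(G)$, where $\kappa=\min_Kf_{\mathbf X}/\max_Kf_{\mathbf X}$. Comparison with the uniform distribution gives $\lambda_G\ge\kappa r^2/(p+2)$. Therefore $\mathbf a=O(r^2)$, and (A.2) completes the proof. ∎
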